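\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{COR}[THM]{Corollary}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{REM}[THM]{Remark}
\numberwithin{equation}{section}
\newcommand{\vc}{\bm}
\newcommand{\ol}{\overline}
\newcommand{\ool}[1]{\overline{\overline{\bm{#1}}}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\proof}{\noindent{\it Proof:~}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE LEVEL-WISE SUBGEOMETRIC CONVERGENCE FORMULA FOR THE LEVEL-INCREMENT TRUNCATION OF M/G/1-TYPE MARKOV CHAINS\par}
\medskip
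Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short proof of the formula of Ouchi and Masuyama for the level-wise error of the level-increment (LI) truncation approximation of M/G/1-type Markov chains. The assumptions are theirs: irreducibility, finite mean increments, negative drift, and integrated tails of the increments that are asymptotically proportional to the tail of a long-tailed distribution. The proof applies one fact, that mean drift vanishes in steady state, to two functions: a hitting probability, and the level plus a phase correction. It needs no $G$-matrix, deviation matrix or first-passage-time formula. If in addition the $G$-matrix is aperiodic, as it is when the downward block has rank one, a brief further argument gives the exact asymptotics of the total variation error.
\end{abstract}

\section{Introduction}

The stationary distribution $\vc{\pi}$ of an M/G/1-type Markov chain \cite{Neut89} is usually computed by Ramaswami's recursion \cite{Rama88}, whose coefficients are infinite series. The {\it level-increment (LI) truncation} makes the series finite by shortening every upward jump longer than $N$ to length $N$. The output is then a stationary distribution $\vc{\pi}^{(N)}$ of the modified chain.

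Ouchi and Masuyama \cite[Theorem~5.2]{OM22} determined the error of this approximation when the integrated tails of the jumps are asymptotically proportional to the tail $\ol{F}$ of a long-tailed distribution. They showed that $\vc{\pi}^{(N)}(k)-\vc{\pi}(k)\sim\theta\,\ol{F}(N)\vc{\pi}(k)$ on each level $k$, with an explicit constant $\theta$ independent of $k$.

Their proof starts from a matrix solution of Poisson's equation. It decomposes this matrix into blocks by the results of Masuyama, Katsumata and Kimura \cite{MKK}, and inserts closed forms for occupation times and mean first passage times in terms of the $G$-matrix. This produces a difference formula with six terms, four of which turn out to be negligible. The later papers on light-tailed increments \cite{OM-geo} and on the total variation error \cite{OM23} build on the same formula. We know of no other proof.

The main contribution of this paper is a proof of the same theorem in which none of these objects occurs. It has two steps.
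\begin{enumerate}
\item[(i)] The drift of a hitting probability is supported on two states. Balancing it shows that the ratio $\pi^{(N)}(x)/\pi(x)$ takes the same value at any two states, up to the order of the {\it probability} that a jump is truncated.
\item[(ii)] The drift of the level, corrected for the phase, is constant above level one. Balancing it shows that this common value is one plus the {\it mean length} cut from a jump, divided by the absolute value of that constant.
\end{enumerate}
For long tails the probability in (i) is negligible against the mean length in (ii), and the theorem follows. Apart from elementary Markov chain theory, the only result quoted in the proof is the standard criterion for positive recurrence.

The tools themselves are known. Stationary drift identities are classical; see, e.g., Glynn and Zeevi \cite{GZ08}. Up to scaling, the function in (ii) is a Lyapunov function used in \cite{MKK}. Comparing two stationary distributions through the difference of the transition matrices goes back to Schweitzer \cite{Schw68} and is also the starting point of \cite{OM22}. Step (i) is a perturbed form of the classical identity between stationary probabilities and escape probabilities. Betz and Le Roux \cite{BL16} use that identity for perturbed chains, and Thiede, Van Koten and Weare \cite{TVW15} bound relative errors in finite chains by reciprocals of escape probabilities. The final comparison of the two tails is as in \cite{OM22}. What we add is the observation that (i) and (ii) together replace the explicit solution of Poisson's equation.

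The remaining sections are arranged as follows. Sections~\ref{sec:chain} and \ref{sec:LI} describe the chain and its truncation. Section~\ref{sec:conv} carries out steps (i) and (ii). Section~\ref{sec:subgeo} deduces the theorem and states a total variation version for an aperiodic $G$-matrix. Section~\ref{sec:concl} notes the limits of the method.

\section{M/G/1-type Markov Chains}\label{sec:chain}

This section fixes the notation and the model, and then introduces the drift identity and the corrected level.

\subsection{Notation and conventions}

We follow the notation of \cite{OM22}. Let $\bbZ_+=\{0,1,\dots\}$ and $\bbN=\{1,2,\dots\}$. The symbol $\vc{e}$ stands for a column of ones of the size required. Inequalities and absolute values of vectors are entrywise, and $\|\vc{x}\|=\sum_i|x_i|$ is the total variation norm. Functions on the state space are column vectors, and distributions are row vectors. For either kind, $f(x)$ is the entry at state $x$ and the bold $\vc{f}(k)$ is the subvector on level $k$. The indicator of a state or set $\bbU$ is $\vc{1}_{\bbU}$.

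\subsection{Definition and basic assumptions}

Let $\bbL_0=\{0\}\times\{1,\dots,M_0\}$ and $\bbL_k=\{k\}\times\{1,\dots,M_1\}$ for $k\in\bbN$. The set $\bbL_k$ is level $k$, and the second coordinate is the phase. We consider a Markov chain $\{(X_n,J_n)\}$ on $\bbS=\bigcup_{k\ge0}\bbL_k$ with the stochastic transition matrix
\[
\vc{P}=
\begin{pmatrix}
\vc{B}(0)&\vc{B}(1)&\vc{B}(2)&\vc{B}(3)&\cdots\\
\vc{B}(-1)&\vc{A}(0)&\vc{A}(1)&\vc{A}(2)&\cdots\\
\vc{O}&\vc{A}(-1)&\vc{A}(0)&\vc{A}(1)&\cdots\\
\vc{O}&\vc{O}&\vc{A}(-1)&\vc{A}(0)&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
Put $\vc{A}=\sum_{k\ge-1}\vc{A}(k)$, $\ol{\vc{m}}_A=\sum_{k\ge-1}k\vc{A}(k)\vc{e}$ and $\ol{\vc{m}}_B=\sum_{k\ge1}k\vc{B}(k)\vc{e}$. The next assumption is in force throughout.

\begin{ASSU}\label{as:basic}
The stochastic matrices $\vc{P}$ and $\vc{A}$ are irreducible, $\ol{\vc{m}}_B$ is finite, and $\sigma:=\vc{\varpi}\ol{\vc{m}}_A<0$, where $\vc{\varpi}$ is the stationary distribution of $\vc{A}$.
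\end{ASSU}

Under this assumption $\vc{P}$ is positive recurrent \cite[Chapter~XI, Proposition~3.1]{Asmu03}, so it has a unique stationary distribution $\vc{\pi}>\vc{0}$. Also, $\ol{\vc{m}}_A$ is finite because $\vc{\varpi}>\vc{0}$. For $k\in\bbZ_+$ we write
\[
\ol{\vc{\pi}}(k)=\sum_{\ell>k}\vc{\pi}(\ell),\qquad
\ol{\vc{A}}(k)=\sum_{\ell>k}\vc{A}(\ell),\qquad
\ool{A}(k)=\sum_{\ell>k}\ol{\vc{A}}(\ell),
\]
and we define $\ol{\vc{B}}(k)$ and $\ool{B}(k)$ in the same way. These are tails of convergent series, so they tend to zero as $k\to\infty$.

\subsection{Mean drift in steady state}

\begin{LEM}\label{lem:drift}
Let $\vc{Q}$ be a stochastic matrix on $\bbS$ with a stationary distribution $\vc{\mu}$. If $\vc{f}$ is bounded below and $\sup_x\sum_yQ(x,y)|f(y)-f(x)|<\infty$, then $\vc{\mu}(\vc{Q}\vc{f}-\vc{f})=0$.
\end{LEM}

\proof
The function $f_m=\min(f,m)$ is bounded, so stationarity gives
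\[
\sum_{x,y}\mu(x)Q(x,y)\{f_m(y)-f_m(x)\}=0.
\]
Since $|f_m(y)-f_m(x)|\le|f(y)-f(x)|$, we may let $m\to\infty$ by dominated convergence.
\qed

We now define the corrected level. The matrix $\vc{A}$ is finite and irreducible, and $\vc{\varpi}(\ol{\vc{m}}_A-\sigma\vc{e})=0$. Hence the equation $(\vc{I}-\vc{A})\vc{a}=\ol{\vc{m}}_A-\sigma\vc{e}$ has a solution $\vc{a}$. Set
\[
\vc{v}(0)=\vc{0},\qquad \vc{v}(k)=k\vc{e}+\vc{a}\quad(k\in\bbN).
\]
On every level $k\ge2$, the drift $\vc{P}\vc{v}-\vc{v}$ equals $\ol{\vc{m}}_A+\vc{A}\vc{a}-\vc{a}=\sigma\vc{e}$. Thus
\begin{equation}\label{eq:d}
\vc{d}:=\vc{P}\vc{v}-\vc{v}-\sigma\vc{e}
\quad\mbox{vanishes outside the finite set $\bbL_0\cup\bbL_1$.}
\end{equation}
The function $\vc{v}$ differs from the level by a bounded amount, and the mean absolute level increment is bounded over all states. Therefore $\vc{d}$ is finite, and Lemma~\ref{lem:drift} applies to $\vc{P}$ and $\vc{v}$.

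\section{The LI Truncation Approximation}\label{sec:LI}

For $N\in\bbN$, the matrix $\vc{P}^{(N)}$ is obtained from $\vc{P}$ by replacing $\vc{A}(N)$ and $\vc{B}(N)$ with $\ol{\vc{A}}(N-1)$ and $\ol{\vc{B}}(N-1)$, and all $\vc{A}(n)$ and $\vc{B}(n)$, $n>N$, with zero. A jump of length $n>N$ thus becomes a jump of length $N$ into the same phase. The increments are now bounded, so Lemma~\ref{lem:drift} also applies to $\vc{P}^{(N)}$ and $\vc{v}$.

By definition, the subvector of $(\vc{P}-\vc{P}^{(N)})\vc{f}$ on level $k\ge1$ is
\begin{equation}\label{eq:diff}
\sum_{n>N}\vc{A}(n)\{\vc{f}(k+n)-\vc{f}(k+N)\},
\end{equation}
and on level $k=0$ it is the same sum with $\vc{B}(n)$ in place of $\vc{A}(n)$. Let $\delta_N$ be the largest entry of $\ol{\vc{A}}(N)\vc{e}$ and $\ol{\vc{B}}(N)\vc{e}$, that is, the largest probability that a jump is truncated. Since $\sum_{n>N}(n-N)\vc{A}(n)=\ool{A}(N-1)$, and similarly for $\vc{B}$, we read off from (\ref{eq:diff}) that
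\begin{align}
|(\vc{P}-\vc{P}^{(N)})\vc{h}|&\le\delta_N\vc{e}
\qquad\mbox{whenever $\vc{0}\le\vc{h}\le\vc{e}$},\label{eq:bounded}\\
(\vc{P}-\vc{P}^{(N)})\vc{v}&=
\begin{cases}
\ool{B}(N-1)\vc{e}&\mbox{on level $0$},\\
\ool{A}(N-1)\vc{e}&\mbox{on each level $k\ge1$}.
\end{cases}\label{eq:linear}
\end{align}

\begin{PROP}\label{prop:exist}
For every $N\in\bbN$, the matrix $\vc{P}^{(N)}$ has a stationary distribution.
\end{PROP}

\proof See Appendix~\ref{app:exist}. \qed

From now on $\vc{\pi}^{(N)}$ is any stationary distribution of $\vc{P}^{(N)}$; uniqueness plays no role. The mean length cut from a jump in steady state is
\begin{equation}\label{eq:eps}
\varepsilon_N:=\vc{\pi}^{(N)}(\vc{P}-\vc{P}^{(N)})\vc{v}
=\vc{\pi}^{(N)}(0)\ool{B}(N-1)\vc{e}+\ol{\vc{\pi}}^{(N)}(0)\ool{A}(N-1)\vc{e},
\end{equation}
where $\ol{\vc{\pi}}^{(N)}(0)=\sum_{\ell\ge1}\vc{\pi}^{(N)}(\ell)$.

\section{Convergence of the LI Truncation Approximation}\label{sec:conv}

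This section estimates the ratio $r_N(x)=\pi^{(N)}(x)/\pi(x)$ under Assumption~\ref{as:basic} alone. The first lemma shows that the ratio is nearly constant, and the second identifies the constant.

\begin{LEM}\label{lem:ratio}
For any two distinct states $x,y$ there is $\gamma>0$, independent of $N$, such that $|r_N(x)-r_N(y)|\le\delta_N/\gamma$ for all $N\in\bbN$.
\end{LEM}

\proof
Let $h(z)$ be the probability that the original chain, started at $z$, visits $x$ before $y$. Then $h(x)=1$, $h(y)=0$, and $\vc{P}\vc{h}$ agrees with $\vc{h}$ at all other states. Hence
\[
\vc{h}-\vc{P}\vc{h}=\alpha\vc{1}_x-\beta\vc{1}_y
\]
for some numbers $\alpha,\beta$. Here $\beta=(\vc{P}\vc{h})(y)$ is the probability of reaching $x$ from $y$ before returning to $y$, which is positive by irreducibility. Multiplying by $\vc{\pi}$ gives $\alpha\pi(x)=\beta\pi(y)=:\gamma>0$. Multiplying by $\vc{\pi}^{(N)}$ then gives
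\[
\gamma\{r_N(x)-r_N(y)\}=\vc{\pi}^{(N)}(\vc{h}-\vc{P}\vc{h})=\vc{\pi}^{(N)}(\vc{P}^{(N)}-\vc{P})\vc{h}.
\]
By (\ref{eq:bounded}), the right side is at most $\delta_N$ in absolute value.
\qed

\begin{LEM}\label{lem:key}
For each state $x$ there is $C_x<\infty$, independent of $N$, such that
\begin{equation}\label{eq:key}
\left|\frac{\pi^{(N)}(x)}{\pi(x)}-1-\frac{\varepsilon_N}{-\sigma}\right|\le C_x\delta_N,\qquad N\in\bbN.
\end{equation}
\end{LEM}

\proof
Apply Lemma~\ref{lem:drift} to $\vc{v}$, once with $\vc{P}$ and once with $\vc{P}^{(N)}$. By (\ref{eq:d}) and (\ref{eq:eps}), the results are
\[
\vc{\pi}\vc{d}=-\sigma,\qquad \vc{\pi}^{(N)}\vc{d}=-\sigma+\varepsilon_N.
\]
Subtracting $r_N(x)$ times the first equation from the second, we obtain
\[
\sum_{y\in\bbL_0\cup\bbL_1}\pi(y)d(y)\{r_N(y)-r_N(x)\}=\sigma\{r_N(x)-1\}+\varepsilon_N.
\]
The sum has finitely many terms, and by Lemma~\ref{lem:ratio} each is bounded by a constant times $\delta_N$. Dividing by $\sigma$ yields (\ref{eq:key}).
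\qed

Both $\delta_N$ and $\varepsilon_N$ tend to zero, so (\ref{eq:key}) gives $\pi^{(N)}(x)\to\pi(x)$ for every $x$. By Scheff\'e's lemma,
\begin{equation}\label{eq:tv0}
\lim_{N\to\infty}\|\vc{\pi}^{(N)}-\vc{\pi}\|=0.
\end{equation}

\section{Subgeometric Convergence Formulas for the LI Truncation Approximation}\label{sec:subgeo}

This section adds the tail condition of \cite[Assumption~5.1]{OM22}. A distribution function $F$ on $\bbZ_+$ is {\it long-tailed} if $\ol{F}:=1-F$ is positive and $\ol{F}(N+1)/\ol{F}(N)\to1$.

\begin{ASSU}\label{as:tail}
For some long-tailed $F$, the finite limits
\[
\vc{c}_A=\lim_{N\to\infty}\frac{\ool{A}(N)\vc{e}}{\ol{F}(N)},\qquad
\vc{c}_B=\lim_{N\to\infty}\frac{\ool{B}(N)\vc{e}}{\ol{F}(N)}
\]
exist and are not both zero.
\end{ASSU}

We can now prove the theorem of Ouchi and Masuyama.

\begin{THM}[{\cite[Theorem~5.2]{OM22}}]\label{th:main}
Under Assumptions~\ref{as:basic} and \ref{as:tail}, the constant
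\[
\theta:=\frac{\vc{\pi}(0)\vc{c}_B+\ol{\vc{\pi}}(0)\vc{c}_A}{-\sigma}
\]
is positive, and for every $k\in\bbZ_+$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{\vc{\pi}^{(N)}(k)-\vc{\pi}(k)}{\ol{F}(N)}=\theta\vc{\pi}(k)>\vc{0},
\qquad
\lim_{N\to\infty}\frac{1}{\ol{F}(N)}\left\|\frac{\vc{\pi}^{(N)}(k)-\vc{\pi}(k)}{\vc{\pi}(k)\vc{e}}\right\|=\theta.
\end{equation}
\end{THM}

\proof
Since $F$ is long-tailed, $\ool{A}(N-1)\vc{e}/\ol{F}(N)\to\vc{c}_A$. Hence $\ol{\vc{A}}(N)\vc{e}=\ool{A}(N-1)\vc{e}-\ool{A}(N)\vc{e}$ is $o(\ol{F}(N))$. The same argument applies to $\vc{B}$. Together with (\ref{eq:eps}) and (\ref{eq:tv0}), this shows that
\begin{equation}\label{eq:limits}
\frac{\delta_N}{\ol{F}(N)}\to0,\qquad \frac{\varepsilon_N}{-\sigma\ol{F}(N)}\to\theta.
\end{equation}
Dividing (\ref{eq:key}) by $\ol{F}(N)$ gives the first limit in (\ref{eq:main}), and taking norms gives the second. Finally, $\theta>0$ because $\vc{\pi}>\vc{0}$ and the nonnegative vectors $\vc{c}_A,\vc{c}_B$ are not both zero.
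\qed

The corollaries in \cite{OM22} are changes of normalization, which we recall. Let $D$ be the distribution function of $\max(X_1-X_0,0)$ in steady state, and let $m$ be its mean. The tail of its equilibrium distribution is
\[
\ol{D}_I(N)=\frac1m\sum_{\ell>N}\{1-D(\ell)\}
=\frac{\vc{\pi}(0)\ool{B}(N)\vc{e}+\ol{\vc{\pi}}(0)\ool{A}(N)\vc{e}}{m}.
\]
The distribution $F$ is {\it subexponential} if $\ol{F*F}(N)/\ol{F}(N)\to2$.

\begin{COR}[{\cite[Corollaries~5.3 and 5.4]{OM22}}]\label{cor:norm}
Under Assumptions~\ref{as:basic} and \ref{as:tail}, both limits in (\ref{eq:main}) hold with $(\ol{F}(N),\theta)$ replaced by $(\ol{D}_I(N),m/(-\sigma))$. If $F$ is subexponential, they also hold with $(\ol{F}(N),\theta)$ replaced by $(\ol{\vc{\pi}}(N)\vc{e},1)$.
\end{COR}

\proof
Assumption~\ref{as:tail} gives $\ol{D}_I(N)/\ol{F}(N)\to-\sigma\theta/m$. For subexponential $F$, Masuyama \cite[Theorem~3.1]{Masu16} proved under the same two assumptions that $\ol{\vc{\pi}}(N)/\ol{F}(N)\to\theta\vc{\varpi}$. Divide (\ref{eq:main}) by these limits.
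\qed

We close with a supplement on the whole error, which is not needed for Theorem~\ref{th:main}. Let $\vc{G}$ be the $G$-matrix: $G_{i,j}$ is the probability that the chain started at $(2,i)$ first enters level one in phase $j$. We call $\vc{G}$ {\it aperiodic} if $\vc{G}^n\to\vc{e}\vc{g}$ for some probability vector $\vc{g}$. This holds when $\vc{A}(-1)$ has rank one. Indeed, then $\vc{A}(-1)=\vc{A}(-1)\vc{e}\vc{g}$ for some such $\vc{g}$, so every downward step into a level $k\ge1$ lands with phase distribution $\vc{g}$, and $\vc{G}=\vc{e}\vc{g}$.

\begin{THM}\label{th:tv}
Under Assumptions~\ref{as:basic} and \ref{as:tail}, if $\vc{G}$ is aperiodic, then
\[
\lim_{N\to\infty}\frac{\|\vc{\pi}^{(N)}-\vc{\pi}\|}{\ol{F}(N)}=2\theta.
\]
The replacements of Corollary~\ref{cor:norm} are valid here too, the second for subexponential $F$.
\end{THM}

\proof See Appendix~\ref{app:tv}. \qed

\begin{REM}\rm
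A total variation formula of this kind is announced in the abstract of the preprint of \cite{OM22}, for a rank-one downward block and subexponential tails. One is stated in \cite[Theorem~3.5]{OM23} for aperiodic $\vc{G}$ and $F$ long-tailed of some order $p>1$, a stronger tail condition than ours. The arXiv version of \cite{OM23} gives the limit as $\theta$ for the same norm, but the factor $2$ is necessary. By Theorem~\ref{th:main}, the positive part of $\vc{\pi}^{(N)}-\vc{\pi}$ alone has mass at least $(\theta-o(1))\ol{F}(N)$, and the negative part has the same mass.
\end{REM}

\section{Concluding Remarks}\label{sec:concl}

We have obtained the level-wise formula from the estimate (\ref{eq:key}), which holds for every $N$ and requires no tail condition. It also explains the shape of the formula. To first order, truncation multiplies each fixed stationary probability by the same factor $1+\varepsilon_N/(-\sigma)$, and the balance of the drift determines that factor.

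The estimate identifies the leading term only when $\delta_N=o(\varepsilon_N)$. It therefore does not give the geometric formula of \cite{OM-geo}, where the two quantities have the same order. We also do not determine the total variation error when $\vc{G}$ is periodic.

\appendix

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

Write $\vc{Q}=\vc{P}^{(N)}$, fix a state $z$, and let $\vc{\nu}_n$ be row $z$ of $n^{-1}\sum_{t=0}^{n-1}\vc{Q}^t$. By (\ref{eq:d}) and (\ref{eq:linear}), we have $\vc{Q}\vc{v}-\vc{v}\le\sigma\vc{e}+\vc{d}$. Multiplying by $\vc{\nu}_n$ and telescoping gives
\[
\frac{\inf_x v(x)-v(z)}{n}\le\sigma+\vc{\nu}_n\vc{d}.
\]
Let $\vc{\nu}$ be an entrywise limit of a subsequence of $\{\vc{\nu}_n\}$, so that $\vc{\nu}\vc{e}\le1$. Since $\vc{d}$ has finite support, $\vc{\nu}\vc{d}\ge-\sigma>0$, and thus $\vc{\nu}\ne\vc{0}$. Moreover, $\|\vc{\nu}_n\vc{Q}-\vc{\nu}_n\|\le2/n$, and each column of $\vc{Q}$ has finitely many nonzero entries. Hence $\vc{\nu}\vc{Q}=\vc{\nu}$, and $\vc{\nu}/(\vc{\nu}\vc{e})$ is a stationary distribution.

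\section{Proof of Theorem~\ref{th:tv}}\label{app:tv}

Since $\vc{\pi}^{(N)}$ and $\vc{\pi}$ are probability vectors,
\begin{equation}\label{eq:sup}
\|\vc{\pi}^{(N)}-\vc{\pi}\|=2\sup_{\bbU}\,(\vc{\pi}^{(N)}-\vc{\pi})\vc{1}_{\bbU},
\end{equation}
where $\bbU$ ranges over the finite subsets of $\bbS$. Applying Theorem~\ref{th:main} to a fixed $\bbU$ and then letting $\bbU\uparrow\bbS$ shows that $\liminf_N\|\vc{\pi}^{(N)}-\vc{\pi}\|/\ol{F}(N)\ge2\theta$. It remains to bound (\ref{eq:sup}) from above.

Fix a finite set $\bbU$, and let $T_0=\inf\{n\ge1:X_n=0\}$. For $x\notin\bbL_0$, let $u(x)$ be the expected number of visits to $\bbU$ at times $0,\dots,T_0-1$ by the original chain started at $x$. Put $u=0$ on $\bbL_0$. The function $\vc{u}$ is bounded by $\max_{y\in\bbU}\EE_y[T_0]<\infty$.

We first show that $\vc{u}$ is almost increasing in the level, uniformly in $\bbU$. For $\ell\ge1$, let $\vc{b}(\ell)$ be the vector of expected numbers of visits to $\bbU$ during a first passage from level $\ell$ to level $\ell-1$, the final time excluded. Given the initial phase, the duration of this passage has the same law for all $\ell\ge1$, because $\vc{B}(-1)\vc{e}=\vc{A}(-1)\vc{e}$. Hence $\vc{0}\le\vc{b}(\ell)\le\tau\vc{e}$, where $\tau=\max_i\EE_{(1,i)}[T_0]<\infty$. Descending one level at a time gives
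\[
\vc{u}(k)=\sum_{\ell=1}^k\vc{G}^{k-\ell}\vc{b}(\ell),\qquad k\in\bbN.
\]
For $n\ge1$ we have $(\vc{G}-\vc{e}\vc{g})^n=\vc{G}^n-\vc{e}\vc{g}\to\vc{O}$, so the convergence is geometric. Thus $K:=\tau\sum_{n\ge0}\|\vc{G}^n-\vc{e}\vc{g}\|_\infty$ is finite, where $\|\cdot\|_\infty$ is the maximum absolute row sum. Every entry of $\vc{u}(k)$ lies within $K$ of the number $\sum_{\ell=1}^k\vc{g}\vc{b}(\ell)$, which is nondecreasing in $k$. It follows from (\ref{eq:diff}) that
\begin{equation}\label{eq:u}
(\vc{P}-\vc{P}^{(N)})\vc{u}\ge-2K\delta_N\vc{e},
\end{equation}
and $K$ depends on neither $\bbU$ nor $N$.

Next put $\vc{w}=\vc{1}_{\bbU}+\vc{P}\vc{u}-\vc{u}$. This function is nonnegative on $\bbL_0$, and it vanishes elsewhere by first-step analysis. Stationarity and (\ref{eq:u}) give
\[
\vc{\pi}\vc{w}=\vc{\pi}\vc{1}_{\bbU}\le1,\qquad
\vc{\pi}^{(N)}\vc{w}\ge\vc{\pi}^{(N)}\vc{1}_{\bbU}-2K\delta_N.
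\]
By Lemma~\ref{lem:key}, we have $\vc{\pi}^{(N)}(0)\le(1+\eta_N)\vc{\pi}(0)$ with $\eta_N=\varepsilon_N/(-\sigma)+\delta_N\max_{x\in\bbL_0}C_x\ge0$. Hence $\vc{\pi}^{(N)}\vc{w}\le(1+\eta_N)\vc{\pi}\vc{w}$, and therefore
\[
(\vc{\pi}^{(N)}-\vc{\pi})\vc{1}_{\bbU}\le\eta_N+2K\delta_N.
\]
The right side does not depend on $\bbU$, and by (\ref{eq:limits}) it equals $(\theta+o(1))\ol{F}(N)$. With (\ref{eq:sup}), this proves the limit. The two replacements follow as in the proof of Corollary~\ref{cor:norm}.

\end{document}
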